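# Density estimation from sums by the scaled Laplace transform inversion: minimax rates and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The density $f$ of a positive random variable is estimated from $n$ sums of independent copies. The number of terms, which may be constant, has a known law with finite mean and least value $K\ge2$. We consider nondegenerate classes of $s$-Hölder densities whose derivatives of order less than $d<s$ vanish at the origin and whose $d$-th derivative there is bounded away from zero. Nothing is assumed about zeros of the characteristic function. At a fixed point $x>0$, the minimax root mean squared error has order $n^{-s/(2s+2(d+1)(K-1)+1)}$ if $s\ge d+1$, and $(\ln n)^{-2s/(d+1-s)}$ if $s<d+1$. The first rate is attained from real values of the empirical Laplace transform by a truncated scaled Laplace transform inversion, with a bias correction if $s>2$. When smoothness is measured by a concave modulus of continuity $\omega$ of $f^{(d)}$, a polynomial rate is possible if and only if $\omega(h)=O(h\ln^2(1/h))$.

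*Keywords:* Laplace transform; Grouped data; Decompounding; Deautoconvolution; Minimax risk

## 1. Introduction

In this paper we find the minimax rates for estimating the density $f$ of a positive random variable at a point, when each observation is a sum of at least two independent copies and $f$ is positive at the origin or has a zero of known integer order there.

Our starting point is the estimate of Elmagbri and Mnatsakanov [1]. It applies the inversion formula of Mnatsakanov et al. [2] to $\alpha$ real values of the empirical Laplace transform. For direct observations, its mean squared error (MSE) is bounded in [1] by $O(n^{-4/5})$. The same formula is suggested there for every indirect model in which the Laplace transform has a $\sqrt n$-consistent estimate. That property alone can justify only $\alpha=O(\ln n)$, because the coefficients of the formula grow exponentially in $\alpha$. In nonlinear models, inversion from real values has led to logarithmic rates (Mnatsakanov et al. [3]), and den Boer and Mandjes [4] used complex values to obtain polynomial rates for distribution functions.

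Sums $Y=X_1+\dots+X_N$ are a natural test of this suggestion. The Laplace transform of $X_1$ is always $\sqrt n$-estimable on the positive axis, whereas Fourier methods have to select a branch of a multivalued function. Poisson $N$ was studied by Buchmann and Grübel [5] and van Es et al. [6]. General laws with $P(N=1)>0$ were treated by Bøgsted and Pitts [7] and by Belomestny et al. [8], who point out that the case $P(N=1)=0$ is much harder.

For constant $N\ge2$, Linton and Whang [9], Meister [10], and Duval and Kappus [11] take a root of the empirical characteristic function and work with characteristic functions that have no zeros. So does [8, Theorem 4.1], whose decay assumption also excludes $f(0)>0$. The deterministic problem with $N=2$ is called deautoconvolution (Gorenflo and Hofmann [12]). Power-type error bounds are known there for sufficiently differentiable solutions with $f(0)>0$ (Janno [13]).

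Our aim is to remove the assumptions on the characteristic function and to determine when a polynomial rate survives. Let $N$ have a known law with finite mean and least value $K\ge2$. For $s$-Hölder densities with $f(0)\ge a>0$, we obtain the following orders of the minimax root MSE.

| | $0<s<1$ | $s\ge1$ |
|---|---|---|
| fixed $x>0$ | $(\ln n)^{-2s/(1-s)}$ | $n^{-s/(2s+2K-1)}$ |
| $x=0$ | $n^{-s/(2s+K)}$ | $n^{-s/(2s+K)}$ |

The polynomial rates are attained by the construction of [1], up to truncation and bias correction, with $\alpha$ a power of $n$. At $x>0$ we also treat a zero of order $d$ at the origin, for which the transition occurs at $s=d+1$. Among concave moduli of continuity of $f^{(d)}$, the exact borderline for polynomial rates is $h\ln^2(1/h)$. All lower bounds use the nondegeneracy condition (7), which holds when $a$ is small enough.

Several tools come from earlier work. Formula (4) is a Nörlund–Rice integral [14]. Peaked polynomials were used by Borwein et al. [15] to bound the multiplicity of a zero, and polynomials in $e^{-cy}$ were combined with the empirical Laplace transform by Carpentier et al. [16]. Rotating a frequency band by a root of unity is the device behind the non-identifiability example on the whole line in [8, Section 4]. Our cutoff functions are classical [17, Section 1.3]. The transition itself resembles the one found by Colombini et al. [18] for wave equations with rough coefficients.

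Section 2 introduces the model and the estimate. Its MSE is bounded in Section 3, and the matching lower bounds are proved in Section 4. Section 5 treats densities below the smoothness threshold, and Section 6 discusses the scope of the results.

## 2. Preliminaries and notation

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $[0,\infty)$. Let $N$ be independent of them, with known probabilities $p_k=P(N=k)$ and generating function $G$. Throughout,
$$EN<\infty,\qquad K=\min\{k:p_k>0\}\ge2 .$$
We observe independent copies $Y_1,\dots,Y_n$ of $Y=X_1+\dots+X_N$, whose density is $g=\sum_kp_kf^{*k}$.

Write $\mathcal L_u(z)=\int_0^\infty e^{-zy}u(y)\,dy$, so that $\mathcal L_g=G(\mathcal L_f)$. Since $G$ is an increasing bijection of $[0,1]$, we may define
$$\widehat{\mathcal L}(z)=\frac1n\sum_{i=1}^ne^{-zY_i},\qquad \widetilde{\mathcal L}(t)=G^{-1}\big(\widehat{\mathcal L}(t)\big),\quad t>0. \tag{1}$$
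By the delta method, $\widetilde{\mathcal L}(t)$ is $\sqrt n$-consistent for $\mathcal L_f(t)$, for every $f$ and $t>0$.

Fix $b>1$ and put $c=\ln b$. For integers $1\le k\le\alpha$, let
$$\mathcal B_{k,\alpha}F=ck\binom\alpha k\sum_{j=k}^\alpha(-1)^{j-k}\binom{\alpha-k}{j-k}F(cj). \tag{2}$$
With $k=[\alpha b^{-x}]$, this is the inversion operator in [1, (4)]. By the binomial theorem,
$$\mathcal B_{k,\alpha}\mathcal L_f=Ef(T_{k,\alpha}), \tag{3}$$
where $T_{k,\alpha}$ has density $ck\binom\alpha ke^{-cky}(1-e^{-cy})^{\alpha-k}$. This variable is a sum of independent exponential variables with rates $ck,\dots,c\alpha$. Its moment generating function is
$$\Phi(z)=\prod_{j=k}^\alpha\Big(1-\frac z{cj}\Big)^{-1}.$$
Expanding the density in exponentials shows that the coefficient of $F(cj)$ in (2) is minus the residue of $\Phi$ at $cj$. Hence, if $F$ is analytic on a closed disc $D$ containing $ck,\dots,c\alpha$ in its interior, then
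$$\mathcal B_{k,\alpha}F=\frac1{2\pi i}\int_{\partial D}\Phi(z)F(z)\,dz, \tag{4}$$
with clockwise orientation.

Next we define the classes of densities. Fix an integer $d\ge0$ and a number $a>0$, and put $\nu=d+1$. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies
$$\min(1,\lambda h)\,\omega(1/\lambda)\le\omega(h)\le(1+\lambda h)\,\omega(1/\lambda),\qquad h,\lambda>0. \tag{5}$$
For an integer $r\ge d$, let $\mathcal F(r,\omega)$ consist of the densities $f\in C^r[0,\infty)$ such that
$$|f^{(r)}(y)-f^{(r)}(y')|\le\omega(|y-y'|),\qquad f^{(j)}(0)=0\ \ (j<d),\qquad f^{(d)}(0)\ge a. \tag{6}$$
For $s>d$ and $L>0$, the Hölder class is $\mathcal F_s=\mathcal F(r,Lh^{s-r})$ with $r=\lceil s\rceil-1$.

The functions $f,\dots,f^{(r)}$ are bounded uniformly over each class. Indeed, the Taylor polynomial of degree $r$ at $y$ has $L_1[y,y+1]$-norm at most $1+\omega(1)$, and this bounds its coefficients. The minimax risk is
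$$R_n(x,\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\big\{E(\hat f-f(x))^2\big\}^{1/2}.$$

For the lower bounds only, we assume that there is $\theta>0$ such that
$$\theta^\nu>a\quad\text{and}\quad f_0(y)=\theta^\nu y^de^{-\theta y}/d!\ \text{ belongs to }\mathcal F(r,\omega/2). \tag{7}$$
For $\theta\le1$ the increments of $f_0^{(r)}$ over a distance $h$ are $O(\theta\min(1,h))$. By (5), condition (7) therefore holds for given $d,r,\omega$ whenever $a$ is small enough.

Near the origin we have $G=p_K\gamma^K$, where $\gamma(w)=w+\sum_{k\ge2}\gamma_kw^k$ has real coefficients. Fix $w_0\in(0,1/10)$ such that $\gamma$ is analytic and $|\gamma'-1|\le1/2$ for $|w|\le10w_0$. On that disc,
$$\tfrac12|w-w'|\le|\gamma(w)-\gamma(w')|\le\tfrac32|w-w'|, \tag{8}$$
and $\gamma^{-1}$ is analytic for $|w|<5w_0$. We put $\rho=e^{2\pi i/K}$.

Constants $C$ may change from line to line. They may depend on the law of $N$, on $b$, on $x$ and on the class, but not on $f$ or $n$. Risk bounds are stated for all sufficiently large $n$.

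## 3. Mean squared error of the plug-in estimate

Let $x>0$. For $i=0,\dots,r$, put $k_i=[\alpha b^{-x}]+i[\sqrt\alpha]$ and $T_i=T_{k_i,\alpha}$. Define $\hat f_\alpha(x)$ as the projection onto $[0,n]$ of
$$\sum_{i=0}^rq_i\,\mathcal B_{k_i,\alpha}\widetilde{\mathcal L}. \tag{9}$$
If $s\le2$, take $q_0=1$ and any other weight equal to zero. Then (9) is the plug-in estimate proposed in [1], normalized as in [1, (4)]. If $s>2$, determine the weights from
$$\sum_{i=0}^rq_i\,E(T_i-x)^j=\mathbf 1\{j=0\},\qquad j=0,\dots,r. \tag{10}$$
At the origin, put
$$\hat f_\alpha(0)=\sum_{i=1}^{r+1}q_i'\,\mathcal B_{i\alpha,i\alpha}\widetilde{\mathcal L},\qquad\text{where}\quad\sum_{i=1}^{r+1}q_i'\,i^{-j}=\mathbf 1\{j=0\},\quad j=0,\dots,r.$$

**Theorem 1.** *(i) Let $s\ge\nu$, $x>0$ and $\alpha=[n^{2/(2s+2\nu(K-1)+1)}]$. Then*
$$\sup_{f\in\mathcal F_s}\mathrm{MSE}\{\hat f_\alpha(x)\}\le Cn^{-2s/(2s+2\nu(K-1)+1)}.$$

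*(ii) Let $d=0$, $s>0$ and $\alpha=[n^{1/(2s+K)}]$. Then*
$$\sup_{f\in\mathcal F_s}\mathrm{MSE}\{\hat f_\alpha(0)\}\le Cn^{-2s/(2s+K)}.$$

Part (i) rests on the following bounds for the approximation error and the stochastic error.

**Lemma 2.** *Let $s\ge\nu$, $f\in\mathcal F_s$ and $x>0$, and let $\alpha$ be large.*

*(i) The weights $q_i$ exist and are bounded, and $\big|\sum_iq_i\mathcal B_{k_i,\alpha}\mathcal L_f-f(x)\big|\le C\alpha^{-s/2}$.*

*(ii) Put $\kappa=\nu K$ and suppose that $\alpha^\kappa\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. There is an event $\mathcal E$ with $P(\mathcal E^c)\le Cn^{-3}$ such that, for $k=k_0,\dots,k_r$,*
$$E\big[\{\mathcal B_{k,\alpha}(\widetilde{\mathcal L}-\mathcal L_f)\}^2\mathbf 1_{\mathcal E}\big]\le C\Big(\frac{\alpha^{\kappa-\nu+1/2}}n+\frac{\alpha^{2\kappa-\nu+1}}{n^2}\Big).$$

**Proof of Lemma 2.** (i) The $m$-th cumulant of $T_i$ is $(m-1)!\sum_{j=k_i}^\alpha(cj)^{-m}=O(\alpha^{1-m})$. In particular,
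$$ET_i=x-\frac{i\,b^x}{c\sqrt\alpha}+O(\alpha^{-1}),\qquad \alpha\,\mathrm{var}\,T_i\to\frac{b^x-1}{c^2}.$$
So all moments of $\sqrt\alpha(T_i-x)$ converge to those of $Z-ib^x/c$, where $Z$ is a centered normal variable.

Multiply the $j$-th equation in (10) by $\alpha^{j/2}$. Since $E(Z+\mu)^j$ is a monic polynomial of degree $j$ in $\mu$, the matrix of the system converges to one whose determinant is a nonzero Vandermonde determinant. Thus the weights exist and are bounded. The error bound follows from (3), Taylor's formula and $E|T_i-x|^s\le C\alpha^{-s/2}$. For $s\le2$, we use $ET_0-x=O(\alpha^{-1})$ in place of (10).

(ii) We first continue $\widetilde{\mathcal L}$ analytically to a large disc. As $s\ge\nu$, the function $f^{(d)}$ is Lipschitz, uniformly over the class. Integration by parts gives
$$|z^\nu\mathcal L_f(z)-f^{(d)}(0)|\le C/\operatorname{Re}z .$$
By this and (8), we can fix $\sigma\ge2$ such that, for $\operatorname{Re}z\ge\sigma-1$,
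$$|\mathcal L_f(z)|\le w_0,\qquad|\mathcal L_f(z)|\asymp|z|^{-\nu},\qquad|\mathcal L_g(z)|\asymp|z|^{-\kappa},\qquad|G'(\mathcal L_f(z))|\asymp|z|^{\nu-\kappa}. \tag{11}$$

Let $D$ and $D^+$ be the closed discs with center $\sigma+2c\alpha$ and radii $2c\alpha$ and $2c\alpha+1$. On $D^+$ we have $|z|^2\le C\alpha\operatorname{Re}z$ and $\operatorname{Re}z\le C\alpha$. Put
$$\Delta=\widehat{\mathcal L}-\mathcal L_g,\qquad\eta=\Delta/\mathcal L_g,\qquad V=(\operatorname{Re}z)^{-\kappa}.$$
For $z\in D^+$ and $j\ge1$, we have $E|e^{-zY}|^j\le\mathcal L_g(\operatorname{Re}z)\le CV$ and $nV\ge1$. Rosenthal's inequality gives, for each integer $p\ge1$,
$$E|\Delta(z)|^{2p}\le C_p\{(V/n)^p+n^{1-2p}V\}\le 2C_p(V/n)^p .$$
By (11), it follows that
$$E|\eta(z)|^{2p}\le C_p\Big(\frac{|z|^{2\kappa}}{n(\operatorname{Re}z)^\kappa}\Big)^p\le C_p\Big(\frac{\alpha^\kappa}n\Big)^p .$$
The function $|\eta|^{2p}$ is subharmonic, so its maximum on $D$ is at most its integral over $D^+$. Taking $p$ large shows that the event $\mathcal E=\{\max_D|\eta|\le1/2\}$ satisfies $P(\mathcal E^c)\le Cn^{-3}$.

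For $|w|\le w_0$ and $|\eta|<1$, let
$$H(w,\eta)=\gamma^{-1}\big(\gamma(w)(1+\eta)^{1/K}\big).$$
This function is analytic, $|H|\le6|w|$, and $G(H)=G(w)(1+\eta)$. It takes values in $(0,1)$ when $w>0$ and $\eta$ is real. Hence, on $\mathcal E$, the function $F(z)=H(\mathcal L_f(z),\eta(z))$ is analytic on $D$ and agrees with $\widetilde{\mathcal L}$ at real points. Cauchy's estimates in $\eta$ give
$$\Big|F(z)-\mathcal L_f(z)-\frac{\Delta(z)}{G'(\mathcal L_f(z))}\Big|\le C|z|^{-\nu}|\eta(z)|^2\le C|z|^{2\kappa-\nu}|\Delta(z)|^2. \tag{12}$$

Next we bound $\Phi$. Let $z=\sigma+\zeta$, with $\operatorname{Re}\zeta\ge0$, lie outside the interior of $D$. Then $|\zeta|^2\ge4c\alpha\operatorname{Re}\zeta$, so $|t-\zeta|^2\ge t^2+|\zeta|^2/2$ for $0<t\le c\alpha$. Apply this with $t=cj-\sigma$. Since $k\asymp\alpha$ and $\alpha-k\asymp\alpha$, we obtain, for every fixed $p$ and large $\alpha$,
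$$|\Phi(z)|\le\Phi(\sigma)\Big(1+\frac{|\zeta|^2}{2c^2\alpha^2}\Big)^{-(\alpha-k+1)/2}\le C_p\Big(1+\frac{|z|^2}\alpha\Big)^{-p}. \tag{13}$$

Now apply (4) to $F-\mathcal L_f$. By Minkowski's inequality and $E|\Delta|^4\le Cn^{-2}$, the remainder in (12) contributes a root mean square of at most
$$\frac Cn\int_{\partial D}|\Phi(z)|\,|z|^{2\kappa-\nu}|dz|\le\frac Cn\,\alpha^{(2\kappa-\nu+1)/2}.$$
The linear term contributes $n^{-1}\sum_j\{\Xi(Y_j)-E\,\Xi(Y)\}$, where
$$\Xi(y)=\frac1{2\pi i}\int_{\partial D}\frac{\Phi(z)e^{-zy}}{G'(\mathcal L_f(z))}\,dz,\qquad y\ge0 .$$
By (11) and (13), the contour may be moved to the line $\operatorname{Re}z=\sigma$. Since $g\le\sup f\le C$, Plancherel's identity yields
$$E|\Xi(Y)|^2\le C\int_{\mathbb R}|\Phi(\sigma+i\xi)|^2\,|\sigma+i\xi|^{2(\kappa-\nu)}d\xi\le C\alpha^{\kappa-\nu+1/2}.\qquad\square$$

**Proof of Theorem 1.** (i) Put $h=\alpha^{-1/2}$, so that $n^{-1}\asymp h^{2s+2\kappa-2\nu+1}$. Then $\alpha^\kappa/n\asymp h^{2s-2\nu+1}$ is a negative power of $n$, and Lemma 2 applies. For large $n$ the projection onto $[0,n]$ does not increase the error. Therefore
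$$\mathrm{MSE}\{\hat f_\alpha(x)\}\le C\big(h^{2s}+h^{4s-2\nu}\big)+n^2P(\mathcal E^c)\le Ch^{2s},$$
because $s\ge\nu$.

(ii) We have $\mathcal B_{\alpha,\alpha}F=tF(t)$ with $t=c\alpha$. Taylor's formula gives
$$t\mathcal L_f(t)=\sum_{j=0}^rf^{(j)}(0)t^{-j}+O(t^{-s}),\qquad t\to\infty .$$
So the approximation error is $O(\alpha^{-s})$, and $\mathcal L_g(t)\ge p_K\mathcal L_f(t)^K\ge t^{-K}/C$ for large $t$. The function $G^{-1}$ is concave, increasing and zero at the origin. Hence
$$|\widetilde{\mathcal L}(t)-\mathcal L_f(t)|\le\mathcal L_f(t)\,\big|\widehat{\mathcal L}(t)/\mathcal L_g(t)-1\big| .$$
It follows that $t^2E\{\widetilde{\mathcal L}(t)-\mathcal L_f(t)\}^2\le C/(n\mathcal L_g(t))\le Ct^K/n$. The MSE is thus at most $C(\alpha^{-2s}+\alpha^K/n)$. $\square$

**Remark 1.** Theorem 1 covers, for example, $f(y)=(1-y)^2e^{-y}$. Here $\mathcal L_f(z)=(z^2+1)/(z+1)^3$, so the characteristic function vanishes at $\pm1$.

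## 4. Optimality of the plug-in estimate

**Theorem 3.** *Assume (7). If $s\ge\nu$ and $x>0$, then*
$$R_n(x,\mathcal F_s)\asymp n^{-s/(2s+2\nu(K-1)+1)}.$$
*If $d=0$ and $s>0$, then $R_n(0,\mathcal F_s)\asymp n^{-s/(2s+K)}$.*

**Proof of Theorem 3.** Only the lower bounds remain. Let $h=n^{-1/(2s+2\nu(K-1)+1)}$ in the first case and $h=n^{-1/(2s+K)}$ in the second. Choose an even $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and $\int_0^1y^j\psi(y)\,dy=0$ for $0\le j\le2\nu K$. For $y\ge0$, put
$$v(y)=\varepsilon h^s\psi\Big(\frac{y-x}h\Big),\qquad f_1(y)=Z^{-1}\theta^\nu e^{-\theta y}\Big(\frac{y^d}{d!}+v(y)\Big),$$
where $Z$ is the normalizing constant. The vanishing moments give $Z=1+O(h^{s+2\nu K+2})$. By (7), for a small fixed $\varepsilon$ and large $n$, we have $f_1\in\mathcal F_s$ and $|f_1(x)-f_0(x)|\ge h^s/C$.

Let $I$ denote integration from $0$. For $K\le k<2K$,
$$Z^kf_1^{*k}-f_0^{*k}=\theta^{\nu k}e^{-\theta y}\sum_{j=1}^k\binom kj\big(I^{\nu(k-j)}v\big)*v^{*(j-1)}.$$
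Because of the vanishing moments, the $j$-th term is supported in $[j(x-h),j(x+h)]$. It is bounded by
$$Ch^{s+\nu(k-j)+(s+1)(j-1)}\le Ch^{s+\nu(K-1)}.$$
If $x>0$, then $f_0^{*k}$ is bounded away from zero on these supports, and
$$\chi^2(f_1^{*k},f_0^{*k})\le Ch^{2s+2\nu(K-1)+1}=C/n .$$
If $x=0$ and $d=0$, then $Zf_1/f_0=1+O(h^s)$ everywhere. So $Z^kf_1^{*k}/f_0^{*k}-1$ is $O(h^s)$. It vanishes outside $[0,kh]$, which has $f_0^{*k}$-measure $O(h^K)$. Again $\chi^2(f_1^{*k},f_0^{*k})\le Ch^{2s+K}=C/n$.

Any $N\ge K$ summands can be split into at most $N$ blocks with sizes in $[K,2K)$. The Kullback–Leibler divergence is at most $\chi^2$, and it does not decrease if $N$ and the block sums are revealed. Hence the divergence between the two laws of $Y$ is at most $C\,EN/n$. The two-point bound [19, Theorem 2.2] completes the proof. $\square$

## 5. Minimax risk below the smoothness threshold

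We now consider $\mathcal F(d,\omega)$, where $f^{(d)}$ need not be Lipschitz.

**Theorem 4.** *Let $\omega$ be a modulus and let $x>0$. There are constants $c_0,C_0,C>0$ such that the following hold for all large $n$.*

*(i) If $1\le\lambda\le n^{c_0}$ and $\lambda\omega(1/\lambda)\le c_0\ln^2n$, then*
$$R_n(x,\mathcal F(d,\omega))\le C\lambda^{-d}\omega(1/\lambda).$$

*(ii) If (7) holds and $\lambda\omega(1/\lambda)\ge C_0\ln^2n$, then*
$$R_n(x,\mathcal F(d,\omega))\ge C^{-1}\lambda^{-d}\omega(1/\lambda).$$

**Corollary 5.** *Assume (7) and let $x>0$.*

*(i) If $d<s<d+1$, then $R_n(x,\mathcal F_s)\asymp(\ln n)^{-2s/(d+1-s)}$.*

*(ii) We have $R_n(x,\mathcal F(d,\omega))=O(n^{-\varepsilon})$ for some $\varepsilon>0$ if and only if $\omega(h)=O(h\ln^2(1/h))$ as $h\to0$.*

The proofs use three lemmas. The first shows that a jump at the origin prevents a Laplace transform from being very small along a whole horizontal segment.

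**Lemma 6.** *Let $u:[0,\infty)\to\mathbb C$ be bounded and continuous, with $|u(y)-u(y')|\le\delta$ whenever $|y-y'|\le1/\lambda$. For every $W>0$, every integer $m\ge1$ and every $|\xi|\le\lambda$,*
$$81^m\max_{W\le t\le3W}\big|(t+i\xi)\mathcal L_u(t+i\xi)\big|\ge|u(0)|-\delta\Big(12+\frac{4\lambda}{mW}\Big).$$

The other two give a stability estimate and show that it is sharp. In both, $g_i$ is the density of $Y$ corresponding to $f_i$.

**Lemma 7.** *For every $x_0>0$ there are $c_1,C>0$ with the following property for all large $\ell$. Let $f_1,f_2\in\mathcal F(d,\omega)$ satisfy $\sup_y|\int_0^y(g_1-g_2)|\le e^{-\ell}$. If $1\le\lambda\le e^{c_1\ell}$ and $\lambda\omega(1/\lambda)\le c_1\ell^2$, then*
$$\sup_{[0,x_0]}|f_1-f_2|\le C\lambda^{-d}\omega(1/\lambda).$$

**Lemma 8.** *Assume (7) and let $x>0$. There are $C_1,C>0$ with the following property for all large $\ell$. If $\lambda\omega(1/\lambda)\ge C_1\ell^2$, then there exist $f_1,f_2\in\mathcal F(d,\omega)$ with*
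$$\|g_1-g_2\|_1\le e^{-\ell},\qquad|f_1(x)-f_2(x)|\ge C^{-1}\lambda^{-d}\omega(1/\lambda).$$

**Proof of Lemma 6.** Define $\vartheta\in[0,\pi/2)$ by $e^{-Wy/m}=\cos^2\vartheta$, and put
$$P(y)=(\cos\vartheta)^{2m}S(\vartheta)^4,\qquad S(\vartheta)=\frac{\sin m\vartheta}{m\sin\vartheta}.$$
Here $mS=U_{m-1}(\cos\vartheta)$ is a Chebyshev polynomial of the second kind. It is even or odd, and by its recurrence the absolute values of its coefficients sum to at most $3^{m-1}$. Hence
$$P(y)=\sum_ja_je^{-t_jy},\qquad t_j\in[W,3W],\qquad\sum_j|a_j|\le81^m,\qquad P(0)=1 .$$
The substitution $w=\sin\vartheta$ gives
$$\|P\|_1\le\frac{2m}W\int_0^\infty w\min\{1,(mw)^{-4}\}\,dw=\frac2{mW}.$$
Also $|S'|\le m$ and $|S|\le\min\{1,\pi/(2m\vartheta)\}$. So the total variation of $S^4$ is at most $3\pi$, and $\|P'\|_1\le1+3\pi$.

Put $Q(y)=P(y)e^{-i\xi y}$ and $\bar u(y)=\lambda\int_y^{y+1/\lambda}u$. Then $|u-\bar u|\le\delta$ and $|\bar u'|\le\lambda\delta$. Integration by parts yields
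$$\sum_ja_j(t_j+i\xi)\mathcal L_u(t_j+i\xi)=-\int_0^\infty uQ'=\bar u(0)+\int_0^\infty\bar u'Q-\int_0^\infty(u-\bar u)Q' .$$
The right side differs from $u(0)$ by at most $\delta(1+\|P'\|_1+2\lambda\|P\|_1)$. This proves the lemma. $\square$

**Proof of Lemma 7.** For large $\ell$, the value $\lambda=\ell^2$ satisfies the hypotheses. As $\lambda^{-d}\omega(1/\lambda)$ is nonincreasing, we may assume $\lambda\ge\ell^2$. Put
$$x_1=x_0+\nu,\qquad W=\frac\ell{8x_1},\qquad m=\Big[\frac\ell{56K}\Big].$$

*Step 1: factorization.* Fix $\sigma\ge1$, depending only on the class and on $w_0$, such that $\phi_i(y)=e^{-\sigma y}f_i(y)$ has $L_1$-norm at most $w_0$. For $\operatorname{Re}z\ge0$ and $j=0,\dots,K-1$, let
$$F_j(z)=\gamma(\mathcal L_{\phi_1}(z))-\rho^j\gamma(\mathcal L_{\phi_2}(z)).$$
These functions are analytic and bounded by $1$. Since $G=p_K\gamma^K$, integration by parts gives
$$p_K\prod_{j=0}^{K-1}|F_j(z)|=|\mathcal L_{g_1-g_2}(z+\sigma)|\le e^{-\ell}|z+\sigma|. \tag{14}$$

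By (6), $z^d\gamma(\mathcal L_{\phi_i}(z))$ is the Laplace transform of
$$u_i=\phi_i^{(d)}+\phi_i^{(d)}*\sum_{k\ge2}\gamma_k\phi_i^{*(k-1)}.$$
The series is bounded in both $L_1$ and $L_\infty$, uniformly over the class. By (5) and (6), $\phi_i^{(d)}$ is bounded and its increments over a distance $h\le1$ are at most $C\omega(h)$. The same then holds for $u_i$. Moreover $u_i(0)=f_i^{(d)}(0)\ge a$, so
$$|u_1(0)-\rho^ju_2(0)|\ge a|1-\rho|,\qquad1\le j<K .$$

*Step 2: division.* Fix $|\xi|\le\lambda$ and $1\le j<K$. Apply Lemma 6 to $u_1-\rho^ju_2$ with $\delta=C\omega(1/\lambda)$. Here $\delta\to0$ as $\ell\to\infty$, and $\lambda\delta/(mW)\le Cc_1$. If $c_1$ is small, there is therefore $t_j\in[W,3W]$ with
$$\ln|F_j(t_j+i\xi)|\ge-m\ln81-\nu\ln\lambda-C. \tag{15}$$

Let $\Pi_t(y)=t/\{\pi(t^2+y^2)\}$ be the Poisson kernel, and put
$$I_j=\int_{\mathbb R}\ln|F_j(iy)|\,\Pi_W(y-\xi)\,dy,\qquad 0\le j<K .$$
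We have $\ln|F_j|\le0$, and $\Pi_t\ge\Pi_W/3$ for $t\in[W,3W]$. Poisson's inequality for bounded analytic functions thus gives $\ln|F_j(t_j+i\xi)|\le I_j/3$. By (15),
$$I_j\ge-14m-3\nu\ln\lambda-C,\qquad1\le j<K .$$
On the other hand, (14) gives $\sum_jI_j\le-\ell+\ln|\sigma+W+i\xi|+C$. Consequently, for small $c_1$ and large $\ell$,
$$\ln|F_0(W+i\xi)|\le I_0\le-\ell+14Km+3\nu K\ln\lambda+C\le-\ell/2 .$$
Put $v=f_1-f_2$ and $t=\sigma+W\le\ell/(4x_1)$. By (8) and (6),
$$|\mathcal L_{v^{(j)}}(t+i\xi)|\le C\lambda^de^{-\ell/2},\qquad|\xi|\le\lambda,\quad0\le j\le d. \tag{16}$$

*Step 3: inversion.* With $\operatorname{sinc}y=(\sin y)/y$, let
$$J(y)=\prod_{k\ge1}\operatorname{sinc}^2\Big(\frac y{6k^{3/2}}\Big).$$
This function is nonnegative, and positive on $[-1,1]$. Its Fourier transform is supported in $[-1,1]$. The factors with $6k^{3/2}\le|y|/e$ show that $J(y)\le C\exp(-|y|^{2/3}/C)$.

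For $0\le x\le x_1$, consider the measure
$$\mu(dw)=e^{tw}\lambda J(\lambda w)\mathbf 1\{w\le x\}\,dw .$$
Its mass is at least $1/C$. Since $tw\le\sqrt{\lambda|w|}$ for $w\le x_1$, we also have $\int|\lambda w|^p\mu(dw)\le C_p$ for every $p\ge0$. Fourier inversion and (16) give
$$\Big|\int v^{(j)}(x-w)\,\mu(dw)\Big|\le Ce^{tx}\int_{-\lambda}^\lambda|\mathcal L_{v^{(j)}}(t+i\xi)|\,d\xi\le C\lambda^\nu e^{-\ell/4}\le C\lambda^{-\nu},$$
provided that $c_1\le1/(8\nu)$. Hence
$$|v^{(j)}(x)|\le C\lambda^{-\nu}+C\int|v^{(j)}(x-w)-v^{(j)}(x)|\,\mu(dw). \tag{17}$$

For $j=d$, (17) and (5) give $|v^{(d)}|\le C\omega(1/\lambda)$ on $[0,x_0+d]$. Now let $j<d$ and suppose that $|v^{(j+1)}|\le M$ on $[0,x_0+j+1]$. For $x\le x_0+j$, the integrand in (17) is at most $M|w|+C|w|^\nu$, where the second term covers $w<-1$. So $|v^{(j)}|\le CM/\lambda+C\lambda^{-\nu}$ on $[0,x_0+j]$. Descending to $j=0$ and using $\lambda^{-1}\le\omega(1/\lambda)/\omega(1)$ completes the proof. $\square$

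**Proof of Lemma 8.** Put
$$m=[3\ell],\qquad W=4em/x,\qquad A=emW,\qquad\delta=\varepsilon\,\omega(1/\lambda).$$
The number $\varepsilon\in(0,1)$ is fixed in Step 3, and the constants $C$ in this proof do not depend on it. Take $C_1=36e^2/(\varepsilon x)$, so that $A\le\lambda\delta$. Since $\lambda\omega(1/\lambda)$ is nondecreasing in $\lambda$, the hypothesis forces $\lambda\to\infty$ and $\delta\to0$ as $\ell\to\infty$.

*Step 1: suppressing a band of frequencies.* Define a real function $u$ with integral $1$ by
$$\mathcal L_u(z)=\Big(\frac\theta{z+\theta}\Big)^\nu\frac{B(z)}{B(0)},\qquad B(z)=\beta(z-i\lambda)\beta(z+i\lambda),\qquad\beta(\zeta)=\Big(\frac\zeta{\zeta+eW}\Big)^m .$$
We have $|\beta(\zeta)|\le1$ for $\operatorname{Re}\zeta\ge-eW/2$, and $|\beta(\zeta)-1|\le CA/|\zeta|$ for $|\zeta|\ge A$. In particular $B(0)=1+O(\delta)$, and
$$|\mathcal L_u(i\xi)|\le2e^{-m}\qquad\text{for }|\xi-\lambda|\le W. \tag{18}$$

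The value $u(y)$ is the sum of the residues of $e^{zy}\mathcal L_u(z)$ at $-\theta$ and at $\pm i\lambda-eW$. On $|z+\theta|\le1$ we have $B(z)/B(0)=1+O(\delta)$. So the first residue is $f_0(y)$ plus $e^{-\theta y}$ times a polynomial of degree at most $d$ with coefficients $O(\delta)$.

For the other two residues, integrate over the boundaries of the sets
$$\{z:\ |z\mp i\lambda|\le A,\ \operatorname{Re}z\le-2\theta\}.$$
These contours have length $O(A)$. On them $|B|\le C$ and $|z|\asymp|z+\theta|\asymp\lambda$. Hence, for $j\le\nu$, the $j$-th derivatives of these residues are bounded by
$$CA\lambda^{j-\nu}e^{-2\theta y}\le C\delta\lambda^{j-d}e^{-2\theta y}.$$
Finally, $u^{(j)}(0)=0$ for $j<d$, because $\mathcal L_u(z)=O(|z|^{-\nu})$ at infinity.

*Step 2: two perturbations in that band.* Choose $h_0\in[x/4,x/2]$ with $\lambda h_0\in\pi\mathbb Z$. Let $\chi$ be the indicator of $[x-h_0,x+h_0]$ convolved $m$ times with the uniform density on $[-x/(4m),x/(4m)]$. Then $\chi(x)=1$, the support of $\chi$ lies in $[x/4,7x/4]$, and $|\chi^{(j)}|\le W^j$ for $j\le\nu$. Put
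$$v_1(y)=\delta\lambda^{-d}\chi(y)e^{i\lambda(y-x)}.$$
The choice of $h_0$ gives $\int v_1=0$. Also $|v_1^{(j)}|\le C\delta\lambda^{j-d}$ for $j\le\nu$, and
$$|\mathcal L_{v_1}(i\xi)|\le x\Big(\frac W{e|\xi-\lambda|}\Big)^m. \tag{19}$$

For $|w|\le w_0$, the function
$$\tau(w)=\gamma^{-1}(\rho\gamma(w))=\rho w+\sum_{k\ge2}\tau_kw^k$$
satisfies $G(\tau(w))=G(w)$ and $|\tau(w)|\le3|w|$. Define
$$v_2=\rho v_1+\sum_{k\ge2}\tau_kv_1^{*k},\qquad\text{so that}\quad\mathcal L_{v_2}=\tau(\mathcal L_{v_1}).$$
Since $\int e^{2\theta y}|v_1(y)|\,dy\le C\delta$, the series converges and
$$|(v_2-\rho v_1)^{(j)}(y)|\le C\delta^2\lambda^{j-d}e^{-2\theta y},\qquad j\le\nu. \tag{20}$$
The function $v_2$ vanishes near the origin and has integral $\tau(0)=0$.

*Step 3: the two densities.* Let $f_k=u+2\operatorname{Re}v_k$ for $k=1,2$. These functions have integral $1$, and their derivatives of order less than $d$ vanish at the origin. By Steps 1 and 2,
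$$|(f_k-f_0)^{(j)}(y)|\le C\delta(1+y)^de^{-\theta y}\quad(j\le d),\qquad|(f_k-f_0)^{(d+1)}(y)|\le C\lambda\delta .$$
Using Taylor's formula for $y\le1$, we get $|f_k-f_0|\le C\delta f_0$. Thus $f_k\ge0$ and $f_k^{(d)}(0)\ge a$ for large $\ell$.

By (5), the increments of $(f_k-f_0)^{(d)}$ over a distance $h$ are at most $C\delta\min(1,\lambda h)\le C\varepsilon\omega(h)$. Fix $\varepsilon$ so that $C\varepsilon\le1/2$. Then (7) gives $f_1,f_2\in\mathcal F(d,\omega)$. By (20),
$$f_1(x)-f_2(x)=2\delta\lambda^{-d}\{1-\cos(2\pi/K)+O(\delta)\}.$$
As $K\ge2$, this is the required separation.

*Step 4: the laws of the sums.* We have
$$\mathcal L_{f_k}(i\xi)=\mathcal L_u(i\xi)+\mathcal L_{v_k}(i\xi)+\overline{\mathcal L_{v_k}(-i\xi)},$$
and $G$ is Lipschitz on the closed unit disc because $EN<\infty$. Let $\xi\ge0$.

If $|\xi-\lambda|\le W$, put $w=\mathcal L_{v_1}(i\xi)$. By (18) and (19),
$$\mathcal L_{f_1}(i\xi)=w+O(e^{-m}),\qquad\mathcal L_{f_2}(i\xi)=\tau(w)+O(e^{-m}).$$
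Since $G(\tau(w))=G(w)$, we obtain $|\mathcal L_{g_1-g_2}(i\xi)|\le Ce^{-m}$.

If $|\xi-\lambda|>W$, then (19) gives
$$|\mathcal L_{g_1-g_2}(i\xi)|\le C|\mathcal L_{f_1-f_2}(i\xi)|\le Ce^{-m}W/|\xi-\lambda| .$$

Negative $\xi$ are handled by conjugation, and Plancherel's identity gives $\|g_1-g_2\|_2\le C\sqrt We^{-m}$. Both $g_k$ have mean at most $C$. Splitting the integral at $y=e^{2\ell}$, we conclude that
$$\|g_1-g_2\|_1\le e^{\ell}\|g_1-g_2\|_2+Ce^{-2\ell}\le e^{-\ell}.\qquad\square$$

**Proof of Theorem 4.** (i) Choose $\hat f\in\mathcal F(d,\omega)$ to minimize, within $1/n$, the uniform distance between the resulting distribution function of $Y$ and the empirical one. Continuous distribution functions form a separable space in this distance, so the choice can be made measurably from a countable subset.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the fitted and true distribution functions of $Y$ differ by at most $n^{-1/3}$, except with probability at most $2\exp(-n^{1/3}/C)$. Apply Lemma 7 with $\ell=\frac13\ln n$ and $c_0=c_1/9$. The exceptional event is negligible, because the class is uniformly bounded and $\lambda^{-d}\omega(1/\lambda)\ge\omega(1)n^{-\nu c_0}$.

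(ii) Apply Lemma 8 with $\ell=2\ln n$ and $C_0=4C_1$. The two laws of the sample are within $1/n$ in total variation, and the two-point bound [19, Theorem 2.2] applies. $\square$

**Proof of Corollary 5.** (i) Here $\omega(h)=Lh^{s-d}$. In the two parts of Theorem 4, take $\lambda$ to be suitable constant multiples of $(\ln n)^{2/(d+1-s)}$.

(ii) If $\lambda\omega(1/\lambda)=O(\ln^2\lambda)$, apply Theorem 4(i) with $\lambda$ a sufficiently small power of $n$.

Otherwise there are $\lambda_j\to\infty$ such that $M_j=\lambda_j\omega(1/\lambda_j)$ satisfies $M_j/\ln^2\lambda_j\to\infty$. Put $n_j=[\exp\sqrt{M_j/C_0}\,]$. Then $\lambda_j=n_j^{o(1)}$, and Theorem 4(ii) gives
$$R_{n_j}(x,\mathcal F(d,\omega))\ge\lambda_j^{-\nu}/C=n_j^{-o(1)}.\qquad\square$$

**Remark 2.** Lemmas 7 and 8 also give the sharp stability of deautoconvolution on the half-line. Take $N=2$, $d=0$ and $0<s<1$, and assume (7). Among $f_1,f_2\in\mathcal F_s$ with $\|f_1*f_1-f_2*f_2\|_1\le\varepsilon$, the supremum of $|f_1(x)-f_2(x)|$ at a fixed $x>0$ has exact order $\{\ln(1/\varepsilon)\}^{-2s/(1-s)}$ as $\varepsilon\to0$.

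## 6. Conclusion

For sums of at least two positive terms and the nondegenerate classes (6)–(7), the plug-in construction suggested in [1] attains the minimax rate at every fixed $x>0$ once $s\ge d+1$, after truncation and, if $s>2$, bias correction. It uses only real values of the empirical Laplace transform and needs no choice of a complex root. Its exponentially large coefficients do no harm, because with high probability the estimated transform continues analytically to a disc on whose boundary $\Phi$ is bounded. When $f(0)>0$, the rate at the origin is faster than in the interior.

The existence of a $\sqrt n$-consistent estimate of the Laplace transform does not explain this. For $d<s<d+1$ the estimate (1) is still $\sqrt n$-consistent, yet the minimax rate at $x>0$ is logarithmic.

The results have some limits. The choice of $\alpha$ uses $s$ and $d$, and the constants depend on $x$. Evaluating (2) requires a number of significant digits proportional to $\alpha$. Below the threshold, the upper bound is proved for a minimum distance estimate and not for (9).
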